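# Counterfactual Credit Scales with Regret in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Credit Guided Bayesian Optimization (CCGBO) rests on the premise that the predicted optimum depends most on the observations closest to it. It scores observations by a likelihood proxy and never evaluates the counterfactual itself. In this paper, we determine the size of that counterfactual: the change in the posterior law of the optimum when one observation is deleted. For smooth priors the premise is reversed. Consider any policy, in any dimension, whose squared regrets have a polylogarithmic sum. After $T$ queries, an observation with small regret $\Delta$ and typical noise has credit $\Delta+T^{-1/2}$, up to logarithmic factors. Most observations therefore have credit about $T^{-1/2}$, while some poor early observation keeps inverse-polylogarithmic credit. We prove that CCGBO is such a policy, and that it gives essentially its lowest score to the influential observations. Smoothness is essential: on an interval, the reversal holds for the Matérn-5/2 kernel and fails for Matérn-1/2 and Matérn-3/2.

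## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to the observations collected so far. A successful run produces a very uneven data set. Almost all queries lie close to the maximizer, and a few early ones lie far from it.

Wei, Wang, Allmendinger and Álvarez (2026) propose to value an observation by how much the prediction of the optimum would suffer without it. They expect observations near the optimum to matter most. Their algorithm, CCGBO, replaces the counterfactual by a score that has this property by construction. The expectation agrees with the screening effect in spatial statistics, by which nearby observations make distant ones redundant.

However, the counterfactual is a well-defined quantity, and its size does not appear to be known. We therefore ask: *after a successful run of BO, which observations does the predicted optimum actually depend on?*

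For smooth priors, the influential observations are the poor ones. The intuition is that the posterior spread of the maximizer is set by the curvature of the objective at its peak. An observation with regret $\Delta$ carries information of order $\Delta^2$ about this curvature. A good optimizer keeps the sum of squared regrets small, so it never collects enough curvature information to make its early mistakes redundant.

We make three contributions:

- **The credit law.** We prove matching upper and lower bounds, up to logarithmic factors, on the credit of individual observations. They hold in every dimension and for every policy with small squared regret.
- **Reversal of the CCGBO ranking.** We show that the law applies to GP-UCB and CCGBO. Every observation whose credit is well above $T^{-1/2}$ receives essentially the minimum CCGBO score.
- **The role of smoothness.** For the Matérn-1/2 and Matérn-3/2 kernels on an interval, we prove that poor observations have superpolynomially small credit.

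## 2 Related Works

**Influence of Individual Observations.** *(1) Case deletion.* Measuring influence by deleting one case goes back to Cook (1977). Johnson and Geisser (1983) and Weiss (1996) compare the resulting Bayesian distributions by divergences, and Dubrule (1983) gives the deletion formulas for kriging. Our definition and Lemma 4.1 are instances of these ideas. *(2) Sequential decisions.* CCGBO draws on hindsight credit assignment (Harutyunyan et al., 2019). Wendl et al. (2026) use influence measures to remove data in active learning and BO. These works construct scores. We know of no earlier two-sided estimate of the influence of a query on the posterior optimum.

**Local Structure of GP Posteriors.** *(1) Screening.* Stein (2002, 2011) studies when distant observations become irrelevant to kriging at a given point. Målqvist and Peterseim (2014) and Owhadi (2017) prove exponential localization by an iterated cutoff argument, which we adapt for Theorem 5.4. Theorem 5.1 shows that, for smooth priors, efficient optimization prevents screening of the optimum. *(2) Regret near a quadratic peak.* Scarlett (2018) and Iwazaki (2025) use quadratic growth to obtain regret close to $\sqrt T$. We borrow Iwazaki's idea of bounding the information gain of the realized design. Our analysis also uses the fact that a posterior draw has the same conditional law as the objective, as in Russo and Van Roy (2014).

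## 3 Preliminaries

This section fixes the model and recalls the CCGBO score.

### 3.1 Bayesian Optimization

**Problem Setting.** We maximize $f\sim\mathcal{GP}(0,k)$ over $\mathcal X=[0,1]^d$. A policy chooses $x_t$ from the past data and independent randomness. It observes $y_t=f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim N(0,1)$. Other noise levels reduce to this one by rescaling $f$.

Let $x^*$ be the maximizer and $f^*$ the maximum. Write

$$\Delta(x)=f^*-f(x),\qquad \Delta_i=\Delta(x_i),\qquad Q_T=\sum_{i\le T}\Delta_i^2 .$$

Let $\mathcal I$ be the event that $x^*$ is interior to $\mathcal X$.

**Surrogate Model.** The kernel is known. Given $\mathcal D_T=\{(x_i,y_i)\}_{i\le T}$, the posterior $P_T$ has mean $\mu_T$, covariance $k_T$ and standard deviation $\sigma_T$. We abbreviate $\mu_i=\mu_T(x_i)$ and $\sigma_i=\sigma_T(x_i)$.

### 3.2 The CCGBO Score

CCGBO averages the maxima of a fixed number $K$ of posterior draws to obtain $Z_T$. For a fixed $\varepsilon_c>0$, it scores observation $i$ by the Gaussian density

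$$\ell_i=\phi\big(Z_T;\ \mu_i,\ \sigma_i^2+\varepsilon_c\big),$$

and converts the scores to ranks:

$$c_i=0.1+0.9\,\frac{|\{j:\ell_j\le \ell_i\}|-1}{T-1}.$$

Nearest-neighbor averages of the $c_i$ define weights with $1-O(1/t)\le W_t\le1$. With $U_t=\mu_t+\beta_t\sigma_t$, the next query maximizes $W_t\cdot(U_t-\min U_t)$ over $\mathcal X$. Of this rule we use only the consequence that, after the initial design,

$$U_t(x_{t+1})\ge \max U_t-O(1/t)\,(\max U_t-\min U_t).\tag{1}$$

GP-UCB (Srinivas et al., 2010) also satisfies (1).

## 4 Exact Counterfactual Credit

We now define the counterfactual and reduce it to a perturbation in a single direction.

### 4.1 Definition

For a function $F$ on $\mathcal X$, let $O(F)=(x_F,F^*)$ be its maximizer and maximum. The prediction of the optimum is the law $\Pi_T$ of $O(F)$ for $F\sim P_T$. This is the law from which CCGBO draws its $K$ samples.

Let $P_T^{-i}$ and $\Pi_T^{-i}$ be the same objects for the GP refitted without $(x_i,y_i)$, with all other pairs kept fixed. The **counterfactual credit** of observation $i$ is the total variation distance

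$$\chi_{T,i}=\sup_E\big|\Pi_T(E)-\Pi_T^{-i}(E)\big| .$$

It is the largest change that the deletion causes in the probability of a statement about the optimum.

### 4.2 Computation of the Counterfactual

**Lemma 4.1.** Let $g=k_T(\cdot,x_i)$ and $e_i=(y_i-\mu_i)/(1-\sigma_i^2)$. Let $F\sim P_T$ and $\xi\sim N\big(-e_i,(1-\sigma_i^2)^{-1}\big)$ be independent. Then $F+\xi g\sim P_T^{-i}$, and

$$\mathrm{TV}(F,\ F-e_ig)\le|e_i|\sigma_i,\qquad \mathrm{TV}(F-e_ig,\ F+\xi g)\le\sigma_i^2 .$$

The lemma bounds the effect of a deletion on the whole function. The difficulty is to determine how much of this effect reaches the optimum.

## 5 Theoretical Analysis

We first state the credit law for an arbitrary policy. All proofs are in the Supplementary Materials.

**Assumption 1 (smooth prior).** The kernel is squared exponential, or Matérn with $\nu>2$.

This includes the Matérn-5/2 kernel used by Wei et al.

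For $q\ge2$, call $F\in C^2(\mathcal X)$ **$q$-regular** if $x_F$ is at distance at least $1/q$ from the boundary and, for all $x\in\mathcal X$,

$$\|\nabla^2F(x)\|\le q,\qquad F^*-F(x)\ge|x-x_F|^2/q .$$

Almost surely on $\mathcal I$, the objective is $q$-regular for all large $q$. The event of a successful run is

$$\mathcal A_{T,q}=\{f\text{ is }q\text{-regular and }Q_T\le q\}.$$

The main case is $q=\operatorname{polylog}T$.

**Theorem 5.1 (credit law).** Under Assumption 1, there is $C=C(k,d)$ such that the following holds for every policy, every $T$ and every $q\ge2$. Put $\rho_i=\Delta_i+T^{-1/2}$. Outside an event of probability at most $2/q$, on $\mathcal A_{T,q}$:

(a) Every $i\le T$ satisfies

$$\chi_{T,i}\le q^{C}\,(|\varepsilon_i|+\rho_i)\,\rho_i .$$

(b) Every $i\le T$ with $\rho_i\le q^{-C}\min\{1,|\varepsilon_i|\}$ satisfies

$$\chi_{T,i}\ge q^{-C}\min\{1,|\varepsilon_i|\}\,\rho_i .$$

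If in addition $\Delta_i\ge q^CT^{-1/2}$, the bound in (b) already holds for the law of the maximizer alone.

**Remark 1.** The noise factor is natural, because an observation that agrees with the fit does not move the posterior mean. The theorem also holds with $\chi_{T,i}$ replaced by $\mathrm{KL}(\Pi_T\|\Pi_T^{-i})^{1/2}$, as shown in A.2. Deleting an observation with typical noise thus raises the expected log loss for the optimum by about $\Delta_i^2+1/T$.

Every successful run contains influential observations at every scale.

**Corollary 5.2 (early observations keep their credit).** Under Assumption 1, there is $C=C(k,d)$ such that the following holds for every policy and all $q^C\le n\le T$. Outside an event of probability at most $5/q$, on $\mathcal A_{T,q}$, at least $q^{-C}n$ of the first $n$ observations satisfy

$$\chi_{T,i}\ge q^{-C}n^{-1/2}.$$

Taking $n=\lceil q^C\rceil$ gives $\max_i\chi_{T,i}\ge q^{-2C}$.

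**Remark 2.** These bounds depend on $T$ only through $q$. By contrast, all but $T/q$ observations have $\Delta_i\le q/\sqrt T$. For polylogarithmic $q$, the most influential observation therefore outweighs a typical near-optimal one by a factor $\sqrt T$, up to logarithms.

We next turn to CCGBO itself.

**Assumption 2 (UCB sampling).** The queries satisfy (1). The sequence $\beta_t$ is nondecreasing and at most polylogarithmic, and $\beta_t\ge A\sqrt{\log t}$ for a sufficiently large $A=A(k,d)$.

**Theorem 5.3 (the CCGBO ranking is reversed).** Under Assumptions 1 and 2, there is $p>0$ such that the following hold with probability tending to one, conditionally on $\mathcal I$.

(a) The event $\mathcal A_{T,q}$ occurs with $q=\log^pT$, and $|Z_T-f^*|\le T^{-1/2}\log^pT$.

(b) Every $i\le T$ satisfies

$$c_i\le 0.1+\frac{\log^pT}{T\,\chi_{T,i}^2}.$$

**Remark 3.** By (a), Theorem 5.1 and Corollary 5.2 apply to CCGBO. For any fixed $\eta\in(0,1/2)$, there are therefore observations with credit above $T^{-1/2+\eta}$. By (b), all of them receive the score $0.1+o(1)$, the bottom of the scale. This does not make CCGBO a poor optimizer. It shows that its score rewards high predicted values and runs opposite to counterfactual influence.

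Poor observations lie in sparsely sampled regions, which might seem to explain the credit law. The next result shows that this explanation is insufficient: for rough priors, their influence does not reach the optimum.

**Theorem 5.4 (rough priors screen).** Let $d=1$ and let $k$ be Matérn with $\nu\in\{1/2,3/2\}$. Suppose Assumption 2 holds and $\beta_t/\sqrt{\log t}\to\infty$. Then, almost surely on $\mathcal I$, for every $p>0$,

$$\max\{\chi_{T,i}:\ i\le T,\ \Delta_i\ge T^{-1/5}\}=O(T^{-p}).$$

**Remark 4.** Consider an observation with regret $T^{-1/10}$ and noise of order one, under the same sampling rule. Its credit is $T^{-1/10+o(1)}$ for Matérn-5/2. For Matérn-3/2 it is smaller than every power of $1/T$.

## 6 Conclusion

We determined the counterfactual quantity that motivates CCGBO. For smooth priors and successful runs, the credit of an observation equals its regret, up to logarithms, a noise factor and a floor of $T^{-1/2}$. The CCGBO score orders observations in the opposite direction. For the two standard rough Matérn kernels on an interval, poor observations are negligible, as the original intuition suggests.

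The results assume a well-specified prior, and we have not optimized the logarithmic factors or run experiments. For regrets above $1/\operatorname{polylog}T$ we prove only the upper bound. Our lower bounds concern the law of the optimum. A lower bound for the effect on its expected value alone remains open.

## References

- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Cook, R. D. (1977). Detection of influential observation in linear regression. *Technometrics*.
- Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Mathematical Geology*.
- Harutyunyan, A. et al. (2019). Hindsight credit assignment. *NeurIPS*.
- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
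- Johnson, W. and Geisser, S. (1983). A predictive view of the detection and characterization of influential observations in regression analysis. *JASA*.
- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*.
- Målqvist, A. and Peterseim, D. (2014). Localization of elliptic multiscale problems. *Mathematics of Computation*.
- Owhadi, H. (2017). Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*.
- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Stein, M. L. (2002). The screening effect in kriging. *Annals of Statistics*.
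- Stein, M. L. (2011). When does the screening effect hold? *Annals of Statistics*.
- Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research*.
- Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wei, Q., Wang, H., Allmendinger, R. and Álvarez, M. A. (2026). Counterfactual credit guided Bayesian optimization. *AISTATS*; arXiv:2510.04676.
- Weiss, R. (1996). An approach to Bayesian sensitivity analysis. *JRSS B*.
- Wendl, M., Englesson, E., Krause, A. and Ek, C. H. (2026). Forgetting to improve: principled data removal in active learning. arXiv:2611.04054.

# Supplementary Materials

## A Proofs

The constants $c,C$ are deterministic and may change from line to line. The constant $C_*$ is finite and may depend on the realized run, but not on $T$ or $i$.

### A.1 Standard Facts and Proof of Lemma 4.1

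Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$.

**(F1) Smoothness.** Under Assumption 1, Sobolev embedding gives $\|u\|_{C^{2,\alpha}}\le C\|u\|_{\mathcal H}$ for some $\alpha\in(0,1)$.

The spectral density is positive, so the partial derivatives of order at most two at a point are linearly independent functionals on $\mathcal H$. By stationarity, any value, gradient and Hessian of bounded size at any point are attained by some $u$ with $\|u\|_{\mathcal H}\le C$.

**(F2) Sample paths.** For all our kernels the maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Under Assumption 1, the paths are almost surely $C^2$ and have no degenerate critical point (Azaïs and Wschebor, 2009, Chapters 1 and 6). Hence, on $\mathcal I$, $f$ is $q$-regular for all large $q$.

**(F3) Posterior variance.** The covariance $k_T$ is the reproducing kernel of $\mathcal H$ for the inner product

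$$\mathcal E(u,v)=\langle u,v\rangle_{\mathcal H}+\sum_{j\le T}u(x_j)v(x_j).$$

Write $\mathcal E(u)=\mathcal E(u,u)$. If $\mathcal L$ is a point evaluation or, under Assumption 1, a first derivative at a point, then

$$\operatorname{Var}_{P_T}(\mathcal LF)=\sup_{u\ne0}\frac{(\mathcal Lu)^2}{\mathcal E(u)}.\tag{2}$$

Taking $u=k(\cdot,x)$ gives $\sigma_T(x)\ge c/\sqrt T$. For $g=k_T(\cdot,x_i)$ we have $\|g\|_{\mathcal H}^2\le\mathcal E(g)=g(x_i)=\sigma_i^2$. Since $x_i$ was observed, $1-\sigma_i^2\ge1/(1+k(x_i,x_i))$.

**(F4) Confidence.** For every data set with $T\ge2$ and every $s>0$,

$$P_T\Big(\sup_x\frac{|F(x)-\mu_T(x)|}{\sigma_T(x)}>C\sqrt{\log T}+s\Big)\le2e^{-s^2/2}.$$

Indeed, conditioning reduces the variance of increments, and $\sigma_T\ge c/\sqrt T$. The normalized process thus has unit variance and canonical distance at most $C(T|x-x'|)^{1/2}$. Dudley's bound and the Borell–TIS inequality give the claim (Adler and Taylor, 2007).

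**(F5) Information gain.** Let $K_T$ be the kernel matrix of the queries and $\Gamma_T=\log\det(I+K_T)$. Then $\sum_{t<T}\sigma_t^2(x_{t+1})\le C\Gamma_T$ (Srinivas et al., 2010). For any finite-dimensional subspace $V\subset\mathcal H$,

$$\Gamma_T\le\dim V\cdot\log(1+CT)+\sum_{j\le T}\operatorname{dist}\big(k(\cdot,x_j),V\big)^2 .\tag{3}$$

To see this, split $K_T=K'+K''$ by projecting onto $V$ and $V^\perp$, as in Vakili et al. (2021). Then use $\log\det(I+K'+K'')\le\log\det(I+K')+\operatorname{tr}K''$.

*Proof of Lemma 4.1.* Under $P_T$, write $F=\mu_T+\zeta g/\sigma_i+F^\perp$, where $\zeta=(F(x_i)-\mu_i)/\sigma_i$ is standard normal and independent of $F^\perp$.

The density $dP_T^{-i}/dP_T$ is proportional to $\exp\{(y_i-\mu_i-\sigma_i\zeta)^2/2\}$. Deletion therefore changes only the law of $\zeta$, which becomes $N\big(-e_i\sigma_i,(1-\sigma_i^2)^{-1}\big)$. This is the law of $\zeta+\sigma_i\xi$.

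The two bounds now compare univariate normal laws. The change of mean costs at most $|e_i|\sigma_i$. The change of variance costs at most $1-\sqrt{1-\sigma_i^2}\le\sigma_i^2$, since the wider density is at least $\sqrt{1-\sigma_i^2}$ times the narrower one. ∎

### A.2 Proof of Theorem 5.1

Write $a\preceq b$ if $a\le q^Cb$ for some $C=C(k,d)$. Since $q\ge2$, this absorbs constant factors. Put

$$h=T^{-1/4},\qquad r(x)=|x-x^*|,\qquad \rho(x)=\Delta(x)+h^2 .$$

If $f$ is $q$-regular, then $\rho\preceq r^2+h^2\preceq\rho$.

**Step 1: a successful run localizes the posterior.** Let $\mathcal G$ be the set of $q$-regular functions $F$ with

$$\sum_{j\le T}\big(F^*-F(x_j)\big)^2\le q,\qquad\Big|\frac1T\sum_{j\le T}\big(y_j-F(x_j)\big)\Big|\le qh^2 .$$

This set depends only on the data, and $P_T$ is the conditional law of $f$. Hence

$$\Pr\big(f\in\mathcal G,\ P_T(\mathcal G)<1/q\big)=\mathbb E\big[P_T(\mathcal G)\,\mathbf 1\{P_T(\mathcal G)<1/q\}\big]\le1/q .$$

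For $F=f$, the second condition fails with probability at most $q^{-2}$. So outside an event of probability $2/q$, the event $\mathcal A_{T,q}$ implies

$$f\in\mathcal G\qquad\text{and}\qquad P_T(\mathcal G)\ge1/q .$$

Fix such an $f$ and $\mathcal D_T$. From now on only $F\sim P_T$ is random.

Every $F\in\mathcal G$ satisfies $\sum_j|x_j-x_F|^4\le q^3$ and $|F^*-T^{-1}\sum_jy_j|\le2qh^2$. The same holds for $f$, so the triangle inequality gives

$$|x_F-x^*|\le2qh,\qquad|F^*-f^*|\le4qh^2\qquad(F\in\mathcal G).\tag{4}$$

By regularity, it follows that $|F(x)-f(x)|\preceq\rho(x)$ for all $x$, and that $|\nabla F(x^*)|\preceq h$.

Suppose a Gaussian variable lies within $w$ of a given number with probability at least $1/q$. Then its standard deviation is at most $qw$. By Chebyshev's inequality, its mean is within $2q^2w$ of that number. Therefore

$$\sigma_T(x)+|\mu_T(x)-f(x)|\preceq\rho(x),\qquad\operatorname{Var}_{P_T}\big(\partial_1F(x^*)\big)\preceq h^2 .\tag{5}$$

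In particular, $\sigma_i\preceq\rho_i$ and $|e_i|\preceq|\varepsilon_i|+\rho_i$. Lemma 4.1 gives $\chi_{T,i}\le|e_i|\sigma_i+\sigma_i^2$, which proves (a).

For (b), assume $\rho_i\le q^{-C_0}\min\{1,|\varepsilon_i|\}$. The exponents hidden in $\preceq$ do not depend on $C_0$, which we choose last. Thus $h$, $r=r(x_i)$ and $\sigma_i$ can be made smaller than any fixed power of $1/q$. In particular, the ball $\mathbb B=\{x:|x-x^*|\le2qh\}$ lies in $\mathcal X$.

**Step 2: the posterior is not too concentrated.** By (F1), choose $u$ of bounded norm with value $0$, gradient $0$ and Hessian $2I$ at $x^*$. Then $|u(x)|\le Cr(x)^2$, so $\mathcal E(u)\le Cq^3$. Also $u(x_i)\ge r^2/2$. Combining (2) with $\sigma_i\ge ch^2$ gives

$$\sigma_i\succeq r^2+h^2\succeq\rho_i .\tag{6}$$

Next let $z\in\mathbb B$ and let $v$ be a unit vector. Choose $u$ of bounded norm with $u(z)=0$ and $\nabla u(z)=v$. By Cauchy–Schwarz,

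$$\mathcal E(u)\le C\Big(1+\sum_j|x_j-z|^2\Big)\preceq\sqrt T=h^{-2}.$$

So $\nabla F(z)$ has variance $\succeq h^2$ in every direction. For $s>0$ it follows that

$$P_T\big(F\in\mathcal G,\ |x_F-z|\le s\big)\le P_T\big(|\nabla F(z)|\le qs\big)\preceq(s/h)^d .$$

Let $S$ be a slab of width $\delta h$, with $\delta\le1$. Then $S\cap\mathbb B$ is covered by $C(q/\delta)^{d-1}$ balls of radius $\delta h$ centered in $\mathbb B$. Hence

$$P_T(F\in\mathcal G,\ x_F\in S)\preceq\delta .\tag{7}$$

**Step 3: the perturbation is visible at the optimum.** Put $e=|e_i|$. By (5) and the choice of $C_0$, we have $e\ge|\varepsilon_i|/2$. Change the sign of $g$ if necessary, so that the mean shift in Lemma 4.1 is $F\mapsto F+eg$. Set

$$a=g(x^*),\qquad b=\nabla g(x^*),\qquad G=\nabla^2g(x^*),\qquad J=|b|+h\|G\| .$$

By (F1) and (F3), $\|g\|_{C^{2,\alpha}}\le C\sigma_i$ and $|g(x_i)|=\sigma_i^2$. Taylor's theorem gives

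$$\sigma_i^2\le|a|+|b|r+\|G\|r^2+C\sigma_ir^{2+\alpha}.$$

By (6) and the smallness of $r$, the last term is at most $\sigma_i^2/2$. Thus

$$\sigma_i^2/2\le|a|+(J/h)(h^2+r^2).\tag{8}$$

For $x\in\mathbb B$, Taylor's theorem also gives

$$|g(x)-a|\le2q^2hJ+C\sigma_i(2qh)^{2+\alpha},\tag{9}$$

$$|\nabla g(x)-b-G(x-x^*)|\le C\sigma_i(2qh)^{1+\alpha}.\tag{10}$$

**Step 4: the effect cannot cancel.** Write $(z_s,m_s)=O(F+sg)$. Comparing the two maximizers shows that, for every path $F$ and all $s<s'$,

$$(s'-s)\,g(z_s)\le m_{s'}-m_s\le(s'-s)\,g(z_{s'}).\tag{11}$$

In particular, $g(z_s)$ is nondecreasing in $s$. This is the basic inequality of monotone comparative statics (Topkis, 1978). Because it holds for every path, paths outside $\mathcal G$ cannot offset those inside.

Let $D$ be the total variation distance between the laws of $O(F)$ and $O(F+eg)$. We claim that

$$D\succeq\min\{1,e\}\,\rho_i .\tag{12}$$

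*Case 1: $J\ge h\sigma_i^2/\{32q^2(h^2+r^2)\}$.* By (5) and (6), $J/h\succeq\rho_i\succeq\sigma_i$.

We first show that, for some $\delta=q^{-C}$,

$$P_T\big(F\in\mathcal G,\ |b+G(x_F-x^*)|<2\delta J\big)\le1/(2q).$$

If $|b|\ge4qh\|G\|$, the norm is at least $|b|/2\ge J/4$ by (4), so the event is empty for $\delta\le1/8$. Otherwise $J\le5qh\|G\|$. Project onto a unit eigenvector of $G$ whose eigenvalue has modulus $\|G\|$. The event then confines $x_F$ to a slab of width $20q\delta h$, and (7) applies.

The error in (10) is $\preceq Jh^\alpha$, hence at most $\delta J$. So there is a set $\mathcal G'\subset\mathcal G$ with $P_T(\mathcal G')\ge1/(2q)$ on which $|\nabla g(z_0)|\ge\delta J$.

Let $F\in\mathcal G'$ and $s=\min\{1,e\}$. Since $\sigma_i$ is small, $F+sg$ has Hessian norm at most $2q$, and the point $z_0+s\nabla g(z_0)/(2q)$ lies in $\mathcal X$. Evaluating $F+sg$ there gives

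$$m_s\ge m_0+sg(z_0)+s^2\delta^2J^2/(4q).$$

By (11),

$$g(z_e)\ge g(z_s)\ge g(z_0)+w,\qquad w=s\delta^2J^2/(4q).$$

For every real $\tau$ and every path, $g(z_0)>\tau$ implies $g(z_e)>\tau$. Hence

$$D\ge P_T\big(g(z_0)\le\tau<g(z_e)\big)\ge P_T\big(F\in\mathcal G',\ \tau-w<g(z_0)\le\tau\big).$$

By (9), on $\mathcal G'$ the value $g(z_0)$ lies in a fixed interval of length $\preceq hJ$. The best choice of $\tau$ therefore gives

$$D\succeq\min\{1,w/(hJ)\}\succeq s\rho_i .$$

This argument used only the law of the maximizer.

*Case 2: $J<h\sigma_i^2/\{32q^2(h^2+r^2)\}$.* By (8), $|a|\ge\sigma_i^2/4$. Each term on the right of (9) is at most $\sigma_i^2/16$, the second by (6) and the smallness of $h$. So $|g-a|\le|a|/2$ on $\mathbb B$. Consider the event

$$E_\tau=\{(x,m):\ g(x)/a\ge1/2,\ m>\tau\}.$$

- If $a>0$, (11) shows that $O(F)\in E_\tau$ implies $O(F+eg)\in E_\tau$. Every $F\in\mathcal G$ with $\tau-ea/2<m_0\le\tau$ satisfies the second condition but not the first.
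- If $a<0$, (11) shows that $O(F+eg)\in E_\tau$ implies both $O(F)\in E_\tau$ and $m_0>\tau+e|a|/2$. So every $F\in\mathcal G$ with $\tau<m_0\le\tau+e|a|/2$ has $O(F)\in E_\tau$ and $O(F+eg)\notin E_\tau$.

In both cases, $D\ge P_T(F\in\mathcal G,\ m_0\in I)$ for every interval $I=(\tau',\tau'+e|a|/2]$. By (4), the best choice of $I$ gives

$$D\succeq\min\{1,e|a|/h^2\}\succeq\min\{1,e\}\,\rho_i .$$

This completes the proof of (12).

**Step 5: conclusion.** Lemma 4.1 gives $\chi_{T,i}\ge D-\sigma_i^2$. We have $e\ge|\varepsilon_i|/2$ and

$$\sigma_i^2\preceq\rho_i^2\le q^{-C_0}\min\{1,|\varepsilon_i|\}\,\rho_i .$$

For large $C_0$, part (b) follows from (12).

Finally, in Case 2 we have $\sigma_i^2/4\le|a|\le\sigma_T(x^*)\,\sigma_i$. By (5) and (6), this forces $\rho_i\preceq h^2$. So $\Delta_i\ge q^Ch^2$ puts us in Case 1, where only the maximizer was used. ∎

For Remark 1, the lower bound follows from Pinsker's inequality. For the upper bound, apply data processing to the two laws of $\zeta$ in the proof of Lemma 4.1. This gives $\mathrm{KL}(\Pi_T\|\Pi_T^{-i})\le C(e_i^2\sigma_i^2+\sigma_i^4)$.

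### A.3 Proof of Corollary 5.2

Since $\mathcal A_{T,q}\subset\mathcal A_{n,q}$, we may apply (5) at horizon $n$, at a cost of $2/q$ in probability. The linear test function of Step 2 bounds the same variance from below:

$$\frac{c}{1+q\sum_{j\le n}\Delta_j}\le\operatorname{Var}_{P_n}\big(\partial_1F(x^*)\big)\preceq n^{-1/2}.$$

For $n\ge q^C$, this gives $\sum_{j\le n}\Delta_j\ge2\theta\sqrt n$, where $\theta=q^{-C_1}$ for some $C_1=C_1(k,d)$.

Let $S=\{j\le n:\Delta_j\ge\theta/\sqrt n\}$. Then

$$\theta\sqrt n\le\sum_{j\in S}\Delta_j\le\sqrt{q|S|},$$

so $|S|\ge\theta^2n/q$. We remove two groups of indices from $S$:

- Those with $\Delta_j>2q/(\theta\sqrt n)$. Since $Q_n\le q$, there are at most $\theta^2n/(4q)$.
- Those with $|\varepsilon_j|<\theta^2/(4q^2)$. By Markov's inequality there are at most $\theta^2n/(4q)$, except with probability $1/q$.

At least $\theta^2n/(2q)$ indices remain, and each has $\theta/\sqrt n\le\rho_j\le3q/(\theta\sqrt n)$. If $n\ge q^C$ with $C$ large, each satisfies the hypothesis of Theorem 5.1(b) at horizon $T$. That theorem gives the claim, at a further cost of $2/q$ in probability. ∎

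### A.4 Proof of Theorem 5.3

The following lemma holds for both the smooth and the rough kernels. Put $\bar\beta=\beta_{\lfloor T/2\rfloor}$ and $\omega_T=C\beta_T\sqrt{\Gamma_T/T}$, with $C$ large.

**Lemma A.1.** Under Assumption 2, almost surely for all large $T$,

$$Q_T\le C_*+C\beta_T^2\Gamma_T,\qquad\sigma_T\le\frac{2(\Delta+\omega_T)}{\bar\beta},\qquad|\mu_T-f|\le\frac{\Delta+\omega_T}{10}.$$

Moreover, $|F-f|\le(\Delta+\omega_T)/10$ on $\mathcal X$ with $P_T$-probability at least $1-2e^{-c\bar\beta^2}$, where $c$ is an absolute constant.

*Proof.* By (F4) and Borel–Cantelli, $|f-\mu_t|\le C\sqrt{\log t}\,\sigma_t\le\beta_t\sigma_t/2$ for all large $t$. The loss in (1) is then $O(\beta_t/t)$. Since $\sigma_t\ge c/\sqrt t$, this loss is eventually at most $\beta_t\sigma_t(x_{t+1})/2$. So, for all $x$,

$$f(x)+\tfrac12\beta_t\sigma_t(x)\le f(x_{t+1})+2\beta_t\sigma_t(x_{t+1}).$$

Taking $x=x^*$ and using (F5) bounds $Q_T$.

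By (F5), some $t\in[T/2,T)$ has $\sigma_t^2(x_{t+1})\le C\Gamma_T/T$. The display at this $t$, together with $\sigma_T\le\sigma_t$, bounds $\sigma_T$.

For large $A$ we have $|\mu_T-f|\le\bar\beta\sigma_T/40$. By (F4), also $|F-\mu_T|\le\bar\beta\sigma_T/40$ with the stated probability. The remaining claims follow from the bound on $\sigma_T$. ∎

*Proof of (a).* Work on $\mathcal I$, where $r(x)^2\le C_*\Delta(x)$. By covering dyadic balls around $x^*$, choose $C\beta_T^d\log T$ points such that each $x\in\mathcal X$ has a chosen point $z$ with

$$|x-z|\le\max\{r(x),T^{-1/4}\}/\beta_T .$$

Let $V$ be spanned by $k(\cdot,z)$ and its first derivatives in $z$, at the chosen points. By (F1) and Taylor's theorem, $\operatorname{dist}(k(\cdot,x),V)\le C|x-z|^2$. Then (3) gives

$$\Gamma_T\le C\beta_T^d\log^2T+C_*\beta_T^{-4}(1+Q_T).$$

Insert the bound on $Q_T$ from Lemma A.1. Since $\beta_T\to\infty$, the resulting term $C_*\beta_T^{-2}\Gamma_T$ is absorbed on the left. Hence $\Gamma_T$, $Q_T$ and $\sqrt T\omega_T$ are at most polylogarithmic. By (F2), $\mathcal A_{T,q}$ holds for all large $T$, with $q$ a fixed power of $\log T$.

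If $|F-f|\le(\Delta+\omega_T)/10$, then $|F^*-f^*|\le\omega_T/10$. Applying this to the $K$ draws gives $|Z_T-f^*|\le\omega_T/10$ with probability tending to one.

*Proof of (b).* Here the constants may depend on $\varepsilon_c$. Put

$$L_i=-\log\big(\sqrt{2\pi\varepsilon_c}\,\ell_i\big)=\frac12\log\Big(1+\frac{\sigma_i^2}{\varepsilon_c}\Big)+\frac{(Z_T-\mu_i)^2}{2(\sigma_i^2+\varepsilon_c)}.$$

Lemma A.1 and the bound on $Z_T$ give

$$c(\Delta_i-\omega_T)_+^2\le L_i\le C(\Delta_i+\omega_T)^2 .$$

Suppose $\Delta_i\ge C'\omega_T$, with $C'$ large. Then $\ell_j\le\ell_i$ implies $\Delta_j\ge c'\Delta_i$, which holds for at most $CQ_T/\Delta_i^2$ indices $j$. Thus $c_i-0.1\le CQ_T/(T\Delta_i^2)$. Combining this with the trivial bound $c_i\le1$ for small $\Delta_i$, we get

$$c_i-0.1\le\frac{\operatorname{polylog}T}{T\rho_i^2}\qquad\text{for every }i .$$

With probability tending to one, $\max_{i\le T}|\varepsilon_i|\le2\sqrt{\log T}$. Theorem 5.1(a) then gives $\chi_{T,i}\le\rho_i\operatorname{polylog}T$ for all $i$. Enlarging $p$ proves (b). ∎

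### A.5 Proof of Theorem 5.4

Let $m=\nu+1/2\in\{1,2\}$. The spectral density of $k$ is a multiple of $(a^2+\xi^2)^{-m}$ for some $a>0$. Hence $\|u\|_{\mathcal H}^2=\sum_{l\le m}a_l\int_{\mathbb R}(u^{(l)})^2$ with all $a_l>0$.

For an interval $I=(v,v+L]$, let $\mathcal E_I$ be the part of $\mathcal E$ that comes from integrals over $I$ and queries in $I$. Define $\mathcal E_{>I}$ in the same way for $(v+L,\infty)$. A *cutoff on $I$* is a smooth function $\psi$ with $|\psi^{(l)}|\le CL^{-l}$ for $0\le l\le m$, where $C$ is a fixed large constant.

**Lemma A.2.** There are $c_0>0$ and $\vartheta<1$, depending only on $k$, with the following property. Suppose $L\le1$ and $\sigma_T\le c_0L^\nu$ on $I$. Then $\mathcal E_I(\psi u)\le C\mathcal E_I(u)$ for every $u\in\mathcal H$ and every cutoff $\psi$ on $I$. If $x_i$ lies to the left of $I$, then $g=k_T(\cdot,x_i)$ satisfies

$$\mathcal E_{>I}(g)\le\vartheta\,\big(\mathcal E_I(g)+\mathcal E_{>I}(g)\big).$$

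*Proof.* Let $Y=L^{-2m}\int_Iu^2$. The product rule and the interpolation inequality for intermediate derivatives give

$$\mathcal E_I(\psi u)\le C\big(\mathcal E_I(u)+Y\big).$$

Let $I'$ be the middle third of $I$. Take $\psi$ supported in $I$ and equal to one on $I'$. Applying (2) to $\psi u$ gives

$$\sup_{I'}u^2\le Cc_0^2L^{2\nu}\big(\mathcal E_I(u)+Y\big).$$

Approximating $u$ on $I$ by a polynomial of degree $m-1$ gives

$$Y\le C\Big(L^{-2\nu}\sup_{I'}u^2+\mathcal E_I(u)\Big).$$

For small $c_0$, the last two bounds yield $Y\le C\mathcal E_I(u)$. This proves the first claim.

Now let $\psi$ be zero to the left of $I$ and one to its right. By the reproducing property,

$$0=(\psi g)(x_i)=\mathcal E(g,\psi g)=\mathcal E_I(g,\psi g)+\mathcal E_{>I}(g).$$

Cauchy–Schwarz and the first claim give $\mathcal E_{>I}(g)\le C\mathcal E_I(g)$. Take $\vartheta=C/(C+1)$. ∎

**Step 1: reduction to the near-optimal set.** Apply (3) with $V$ spanned by $k(\cdot,z)$, for $z$ on a grid of spacing $T^{-1/2}$. This gives $\Gamma_T\le C\sqrt T\log T$. Hence $\omega_T\le\omega:=T^{-2/9}$ for large $T$. Let $\mathcal N=\{x:\Delta(x)\le\omega\}$.

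Let $F$, $\xi$ and $g$ be as in Lemma 4.1. Almost surely $\max_{i\le T}|e_i|=O(\sqrt{\log T})$. So $|\xi|\le\bar\beta/20$, except with conditional probability $2e^{-c\bar\beta^2}$. Also $|g|\le\sigma_i\sigma_T\le\sigma_T$.

By Lemma A.1, both $F$ and $F+\xi g$ therefore lie within $(\Delta+\omega)/5$ of $f$, except with probability $4e^{-c\bar\beta^2}$. A maximizer $x$ of such a function satisfies $\Delta(x)\le(\Delta(x)+2\omega)/5$, so it lies in $\mathcal N$.

Let $\tilde g\in\mathcal H$ agree with $g$ on $\mathcal N$. By the Cameron–Martin formula, shifting $F$ by $s\tilde g$ changes its law by at most $|s|\,\mathcal E(\tilde g)^{1/2}$ in total variation. Averaging over $s=\xi$ gives

$$\chi_{T,i}\le8e^{-c\bar\beta^2}+C_*\sqrt{\log T}\;\mathcal E(\tilde g)^{1/2}.\tag{13}$$

The first term is superpolynomially small, since $\bar\beta^2/\log T\to\infty$.

**Step 2: construction of $\tilde g$.** The process $f^{(m-1)}$ has increment variance at most $C|x-x'|$. Its modulus of continuity is therefore at most $C_*\sqrt{s\log(1/s)}$ for small $s$ (Adler and Taylor, 2007, Section 1.3).

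On $\mathcal I$, the set $\mathcal N$ shrinks to the interior point $x^*$. For $z\in\mathcal N$ and small $s$, we have $\Delta(z+s)\ge0$. Bounding the second difference of $f$ at $z$ then gives

$$\Delta(z-s)\le2\omega+C_*s^\nu\sqrt{\log(1/s)}.\tag{14}$$

Let $\Delta_i\ge T^{-1/5}$. Suppose $\mathcal N$ has points to the right of $x_i$, and let $z$ be the nearest. Put

$$s_-=\omega^{1/\nu},\qquad s_+=T^{-0.21/\nu}.$$

Since $1/5<0.21<2/9$, inequality (14) shows that $x_i<z-s_+$ for large $T$.

There are at least $c\log T$ dyadic values $s\in[s_-,s_+]$. For each of them, (14) and Lemma A.1 give

$$\sigma_T\le C_*s^\nu\sqrt{\log T}/\bar\beta\qquad\text{on }(z-s,\ z-s/2].$$

Fix an integer $n$, and split each of these intervals into $n$ equal pieces. Because $\sqrt{\log T}/\bar\beta\to0$, every piece satisfies the hypothesis of Lemma A.2 for large $T$, uniformly in $i$.

The total energy is $\mathcal E(g)=\sigma_i^2\le1$, and the energy remaining to the right shrinks by a factor $\vartheta$ across each piece. Let $\psi_+$ be a cutoff that rises from zero to one across the piece nearest to $z$. By Lemma A.2,

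$$\mathcal E(\psi_+g)\le C\vartheta^{\,cn\log T}.$$

Construct $\psi_-$ symmetrically on the left of $x_i$. On a side that contains no point of $\mathcal N$, take the cutoff to be zero. Then $\tilde g=(\psi_-+\psi_+)g$ agrees with $g$ on $\mathcal N$, and

$$\mathcal E(\tilde g)\le CT^{-cn\log(1/\vartheta)}.$$

Since $n$ is arbitrary, (13) proves the theorem. ∎
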